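# Error Propagation for Value Iteration with Refreshed Samples: Prime versus Composite Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lookup-table Approximate Value Iteration that replaces its data by a fresh batch every $B$ iterations and returns its last greedy policy. Samples come from a generative model, independently for each state-action pair, and the batch sizes may be any sequence fixed in advance. We ask how many samples per pair guarantee expected loss $\varepsilon\le1$ when the horizon $H=1/(1-\gamma)$ is large and the MDP may have order $H$ or more states. For every fixed $B$ the answer is, up to logarithmic factors, $H^5/\varepsilon^2$ if $B$ is $1$ or a prime, and $H^6/\varepsilon^2$ if $B$ is composite. Equal batches attain both rates, so moving samples to later iterations saves at most logarithmic factors. The extra factor $H$ comes from a resonance between the overestimation bias and a proper divisor of $B$.

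## 1 Introduction

When transition probabilities are known only through samples, value iteration makes an error at every step. Approximate Value Iteration (AVI) is the resulting recursion $Q_{k+1}\approx T^*Q_k$. The following classical bound relates its errors to the quality of its final policy.

**Proposition 1** (Error Propagation in Supremum Norm – [2, 3]). *Let rewards lie in $[-1,1]$, let $Q_0=0$, and let $\pi_K$ be greedy with respect to $Q_K$. With $H=1/(1-\gamma)$,*
$$\|V^*-V^{\pi_K}\|_\infty\le 2H\Big(\sum_{k<K}\gamma^{K-1-k}\|T^*Q_k-Q_{k+1}\|_\infty+\gamma^KH\Big).$$

Farahmand, Munos and Szepesvári [1] carry these decaying weights over to weighted $L_p$ norms, and recommend spending more samples on later iterations. In their Section 5.3 they run lookup-table AVI, discard the data every 20 iterations, and compare equal batches with growing ones. They suggest that better schedules may exist.

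How far can such scheduling go? Inserting errors of order $H/\sqrt n$ into Proposition 1 suggests about $H^7/(B\varepsilon^2)$ samples per pair when data are refreshed every $B$ iterations. This calculation ignores the way sampling errors at different iterations are correlated.

Several neighbouring problems have been studied. The case $B=1$ is the phased Q-learning of Kearns and Singh [4]. If the data are never discarded, the method becomes the plug-in planner, which attains the optimal rate $\tilde O(H^3/\varepsilon^2)$ [5, 6]. Li et al. [7] show that Q-learning needs order $H^4/\varepsilon^2$ samples to estimate values, because of the overestimation bias identified by Thrun and Schwartz [8]. Weissmann et al. [9] and Wille et al. [10] optimize an upper bound on the value error over the effort spent on each backup, and remove a logarithmic factor.

For the policy loss, the amplification by $H^2$ in Proposition 1 is attained by adversarial errors [2, 11]. The closest result to ours is due to Xi and Xie [12]. They show that sampling noise alone can force fitted Q-iteration on a single data set to use $H^6/\varepsilon^2$ samples, in our normalization. Their function class makes the regression cycle forever. This cannot happen with a lookup table, whose empirical Bellman operator is a contraction.

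We settle the horizon exponent of the periodic scheme of [1] in the generative model, for $\varepsilon\le1$ and batch sizes fixed in advance. There are three contributions. (1) If $B$ is a fixed **composite** number, every schedule needs order $H^6/\varepsilon^2$ samples per pair on some two-action MDP with $O(H)$ states (Section 3). (2) If $B$ is $1$ or a fixed **prime**, equal batches with $\tilde O(H^5/\varepsilon^2)$ samples per pair suffice on every finite MDP, and this exponent is optimal (Sections 3 and 4). (3) For even $B$ between $4$ and $H$, the rate is $\tilde\Theta(H^6/(B^2\varepsilon^2))$ uniformly in $B$. We know of no earlier bound in which the factorization of $B$ plays a role. Section 5 discusses the consequences.

## 2 Background

We consider finite discounted MDPs with known rewards $r\in[-1,1]$. We write $z=(x,a)$ for a state-action pair and $T^*$ for the Bellman optimality operator. An unmarked norm is the supremum norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

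A *schedule of period $B$* consists of a number of iterations $K\ge2$ and positive batch sizes $n_0,\dots,n_{\lceil K/B\rceil-1}$. Batch $j$ contains $n_j$ draws from $P(\cdot|z)$ for each $z$, and all draws are independent. With $\hat P_j$ the empirical kernel of batch $j$, AVI computes
$$Q_0=0,\qquad V_k=\max_aQ_k(\cdot,a),\qquad Q_{k+1}=r+\gamma\hat P_{\lfloor k/B\rfloor}V_k .$$
It returns a policy $\pi_K$ that is greedy with respect to $Q_K$.

**Definition 2** (Sampling Budget). *A schedule is $\varepsilon$-accurate if $\mathbb E\|V^*-V^{\pi_K}\|\le\varepsilon$ for every MDP with discount factor $\gamma$ and at most $S$ pairs. Its budget is $N=\sum_jn_j$. We write $N_B(\varepsilon)$ for the least budget of an $\varepsilon$-accurate schedule of period $B$.*

Throughout, for a sufficiently large absolute constant $H_0$, we assume
$$H\ge H_0,\qquad 1\le B\le H,\qquad 0<\varepsilon\le1,\qquad S\ge100H. \tag{1}$$

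We use three facts from probability. In the first two, $X$ is a sum of $n$ independent centered variables, each bounded by $b$ in absolute value.

* **(F1)** $\big|\mathbb E|X|-\sqrt{2\operatorname{Var}(X)/\pi}\big|\le b$. This follows from the mean central limit theorem [13].
* **(F2)** $X$ can be coupled with a centered Gaussian $X'$ of the same variance so that $\mathbb E\exp(c|X-X'|/b)\le1+\sqrt n$. This is a special case of Sakhanenko's theorem [14, Theorem 1].
* **(F3)** Consider an almost surely finite supremum of affine functions of independent standard Gaussians, with slopes of Euclidean norm at most $s$. It is $s$-sub-Gaussian about its mean. The largest absolute deviation of $m$ such suprema from their means has expectation at most $s\sqrt{2\log 2m}$ [15].

## 3 Lower Bounds for Every Schedule

A greedy policy can be lured into a costly self-loop when the estimated value of leaving drops between two consecutive iterations. This device comes from the adversarial examples of [2, 11]. We produce the drop from sampling noise.

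Each decision in our MDP sees two noisy gates, and it sees each gate at two different times. Its overestimation bias is proportional to the standard deviation of the total noise. For even $B$ and equal batches, successive variances are roughly proportional to $8,4,8,4,\dots$ when no refresh falls between the gates. They are proportional to $6,6,6,6,\dots$ when refreshes do fall there. Since $\sqrt6>(\sqrt8+\sqrt4)/2$, the second pattern has the larger bias. A divisor of $B$ keeps all decisions in the same pattern, so a single iteration switches them all.

**Theorem 3** (Lower Bounds). *Assume (1).*

*(a) For every $B$, we have $N_B(\varepsilon)\ge cH^5/(B\varepsilon^2)$.*

*(b) If $B=qd$ for integers $q,d\ge2$, then $N_B(\varepsilon)\ge cH^6/(qB^2\varepsilon^2)$.*

*Proof.* Fix an $\varepsilon$-accurate schedule. Our MDPs have two actions and contain absorbing states $\oplus$ and $\ominus$ with rewards $+1$ and $-1$. Where only one action is described, the other has reward $-1$ and leads to $\ominus$. That action has the least possible value, so it affects neither $V_k$ nor $V^*$. All other unspecified rewards are zero.

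**The trap.** Take an MDP with at most $S-2$ pairs and a state $o$ with $V^*(o)=0$. Define
$$\Delta=\gamma^2V_{K-2}(o)-\gamma V_{K-1}(o).$$
Add a state with two actions: *go* leads to $o$, and *stay* is a self-loop with reward $-\delta$, where $0<\delta\le1$. At this state,
$$Q_K(\text{go})=\gamma V_{K-1}(o),\qquad Q_K(\text{stay})\ge-\delta+\gamma^2V_{K-2}(o).$$
If $\Delta>\delta$, then $\pi_K$ stays and loses $\delta H$. Hence $\mathbb P(\Delta>\delta)\le\varepsilon/(\delta H)$. Taking $\delta=\min(m,1)$ for $m>0$ and using $H>12$, we get
$$\mathbb P(\Delta>m)\ge\tfrac1{12}\quad\Longrightarrow\quad m\le12\varepsilon/H. \tag{2}$$

**The run is long.** Put $o$ on a deterministic cycle of length two. Give $o$ the reward $-\gamma(-1)^K$ and the other state the reward $(-1)^K$. Then $V^*(o)=0$ and $\Delta=\gamma^K$, so (2) gives $\gamma^K\le24\varepsilon/H$. Let $T=\lceil20H\rceil$. Since $\gamma^{T+2}\ge c$ and $H_0$ is large, $K\ge T+2$.

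We now count time backwards and write $U_t=V_{K-1-t}$, so that
$$\Delta=\gamma\big(\gamma U_1(o)-U_0(o)\big).$$
For $0\le t\le T$, the *batch at lag $t$* is the one used to compute $U_t$ from $U_{t+1}$. The numbers $h_t=U_{t+1}(\oplus)=-U_{t+1}(\ominus)$ satisfy
$$0\le H-h_t=H\gamma^{K-2-t}\le C\varepsilon,\qquad h_t\ge H/2. \tag{3}$$
Call $t\in\{1,\dots,T\}$ a *cut* if the batches at lags $t-1$ and $t$ differ. The cuts form one residue class modulo $B$.

**Part (a).** Let $t$ be a cut, with adjacent batch sizes $n'$ and $n''$. Let $o$ lead in $t-1$ deterministic steps to a state that moves to $\oplus$ or $\ominus$ with equal probability. Then
$$U_0(o)=\gamma^th_{t-1}\zeta',\qquad U_1(o)=\gamma^th_t\zeta'',$$
where $\zeta'$ and $\zeta''$ are independent averages of $n'$ and $n''$ fair signs.

Thus $\Delta$ is a weighted sum of independent signs. Its variance $s^2$ is at least $cH^2(1/n'+1/n'')$, and $\mathbb E\Delta^4\le3s^4$. Symmetry and the Paley–Zygmund inequality give $\mathbb P(\Delta>s/2)\ge3/32$. By (2), $s\le24\varepsilon/H$.

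Every batch at a lag at most $19H$ is adjacent to a cut. Therefore
$$\text{every batch at a lag at most }19H\text{ has size at least }n_*:=cH^4/\varepsilon^2. \tag{4}$$
There are at least $19H/B$ such batches, which proves (a).

**Part (b).** Set
$$J=\lceil H/B\rceil,\qquad G=2qJ,\qquad p=1/G.$$
Then $G\ge4$ and $Gd\le4H$. The MDP has hubs $u_0,\dots,u_G$, of which the last is absorbing. For each stage $g<G$ and action $a\in\{1,2\}$ there are two gates, $x_{g,a}$ and $y_{g,a}$.

* Action $a$ at $u_g$ leads to $x_{g,a}$ either directly or through a path of $d$ additional states, each with probability $1/2$.
* Each gate exits to $\oplus$ with probability $p/2$ and to $\ominus$ with probability $p/2$.
* Otherwise $x_{g,a}$ leads to $y_{g,a}$, and $y_{g,a}$ leads to $u_{g+1}$ along a path of $2d-2$ steps.

Because $d$ divides $B$, all cuts are congruent modulo $d$. Choose $0\le\ell<d$ so that they are congruent to $\ell+3$, and let $o$ lead to $u_0$ in $\ell$ steps. There are at most $6dG+d+3$ states, hence at most $S-2$ pairs. By symmetry of the exits, $V^*(o)=0$. All lags used below are at most $19H$, so (3) and (4) apply.

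*Step 1: linearization.* For a gate $w$, let $\zeta_t(w)$ be the empirical probability of $\oplus$ minus that of $\ominus$ in the batch at lag $t$. It is centered, and its variance is $p$ divided by the batch size.

Write $t_i=t+id$. The value of action $a$ at $u_g$ at lag $t$ is exactly
$$\sum_{i=0,1}\hat f_i\gamma^{2+id}\Big[h_{t_i+1}\zeta_{t_i+1}(x_{g,a})+\gamma\hat s_ih_{t_i+2}\zeta_{t_i+2}(y_{g,a})+\gamma^{2d-2}\hat s_i\hat s_i'U_{t_i+2d}(u_{g+1})\Big]. \tag{5}$$
Here $\hat f_i$ is the empirical probability of the delay $id$. The factors $\hat s_i,\hat s_i'$ are the empirical probabilities of passing the two gates. We need (5) only for $t\le d+3dg$.

Let $\zeta_g^*$ be the largest $|\zeta_t(w)|$ over the four gates of stage $g$ and the lags $t\le19H$. These lags use at most $CG$ batches, so $\mathbb E(\zeta^*_g)^2\le CGp/n_*=C/n_*$. Backward induction in (5) gives $|U_t(u_g)|\le2H\sum_{g'}\zeta^*_{g'}$. Each hub value therefore has $L_2$ norm at most $CGH/\sqrt{n_*}$.

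Define
$$\beta=\gamma^d,\qquad\alpha=\gamma(1-p),\qquad\theta=\gamma^{2d}(1-p)^2,\qquad\kappa=\gamma^2H/2,$$
and note that $\alpha,\beta\in[1/2,1]$. Let
$$X_t^{g,a}=\zeta_{t+1}(x_{g,a})+\beta\zeta_{t+1+d}(x_{g,a})+\alpha\big[\zeta_{t+2}(y_{g,a})+\beta\zeta_{t+2+d}(y_{g,a})\big],\qquad Y_t^g=\max_aX_t^{g,a}.$$

In (5), replace the factors $\hat f_i,\hat s_i,\hat s'_i$ by their means, one at a time, and replace each $h$ by $H$. Each of these empirical probabilities has $L_2$ error at most $n_*^{-1/2}$. By (3) and the Cauchy–Schwarz inequality,
$$U_t(u_g)=\kappa Y_t^g+\tfrac\theta2\big[U_{t+2d}(u_{g+1})+\beta U_{t+3d}(u_{g+1})\big]+\text{remainder},$$
where the remainder has $L_1$ norm at most $C(GH/n_*+\varepsilon/\sqrt{n_*})$.

Unrolling this recursion produces the weights
$$\omega_{g,R}=\gamma^{Rd}(1-p)^{2g}\,2^{-g}\binom g{R-2g},\qquad\sum_R\omega_{g,R}\le1.$$
For $i\in\{0,1\}$, put
$$\Phi_i=\kappa\sum_{g<G}\sum_R\omega_{g,R}\,Y^g_{\ell+i+Rd}.$$
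Then, by (4),
$$\mathbb E|U_i(o)-\gamma^\ell\Phi_i|\le C\big(G^2H/n_*+G\varepsilon/\sqrt{n_*}\big)\le C\varepsilon/H.$$

Different stages use independent samples, and $\mathbb E(Y_t^g)^2\le Cp/n_*$. Hence
$$\operatorname{Var}\Phi_i\le CH^2Gp/n_*\le C\varepsilon^2/H^2,\qquad(1-\gamma)\mathbb E|\Phi_1|\le C\sqrt{G/n_*}\le C\varepsilon/H.$$
So $\Delta$ is within $C\varepsilon/H$, in $L_1$, of the constant $\gamma^{\ell+1}\mathbb E(\Phi_1-\Phi_0)$. Markov's inequality and (2) give
$$\mathbb E(\Phi_1-\Phi_0)\le C\varepsilon/H. \tag{6}$$

*Step 2: the two biases.* By the choice of $\ell$, the nonnegative lags from $\ell+3+(R-1)d$ to $\ell+2+Rd$ share a batch. Call it $b(R)$, and let $n(R)$ be its size. Since $d\ge2$, this range includes $\ell+1+Rd$.

Call $R$ *split* if $b(R)\ne b(R+1)$. The split indices form one residue class modulo $q$. For $0\le R\le3G$ define $s_R>0$ by
$$s_R^2=\begin{cases}p(1+\beta)^2/n(R)&\text{if }R\text{ is not split},\\ p/n(R)+p\beta^2/n(R+1)&\text{if }R\text{ is split}.\end{cases}$$

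From a hub at lag $\ell+Rd$, both gates use the batches $b(R)$ and $b(R+1)$. From lag $\ell+1+Rd$, the first gate still uses these, but the second uses $b(R+1)$ and $b(R+2)$. Thus
$$\operatorname{Var}X^{g,a}_{\ell+Rd}=(1+\alpha^2)s_R^2,\qquad\operatorname{Var}X^{g,a}_{\ell+1+Rd}=s_R^2+\alpha^2s_{R+1}^2.$$

The two actions give independent, identically distributed, centered variables. Hence $\mathbb EY_t^g=\frac12\mathbb E|X_t^{g,1}-X_t^{g,2}|$. By (F1), this is within $1/n_*$ of $\sqrt{\operatorname{Var}(X_t^{g,1})/\pi}$. The resulting error in (6) is at most $CHG/n_*\le C\varepsilon/H$.

Put $\omega_R=\sum_{g<G}\omega_{g,R}$ and $\lambda=\alpha^2/(1+\alpha^2)\in[1/5,1/2]$. Then (6) becomes
$$\sum_R\omega_R\Big[\sqrt{(1-\lambda)s_R^2+\lambda s_{R+1}^2}-s_R\Big]\le C\varepsilon/H^2. \tag{7}$$
The expression under the root exceeds $((1-\lambda)s_R+\lambda s_{R+1})^2$ by $\lambda(1-\lambda)(s_{R+1}-s_R)^2$. So the bracket is at least
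$$\lambda(s_{R+1}-s_R)+\tfrac12\lambda(1-\lambda)\Gamma_R,\qquad\Gamma_R:=\frac{(s_{R+1}-s_R)^2}{\max(s_R,s_{R+1})}.$$

Each sequence $R\mapsto\omega_{g,R}$ is log-concave, with maximum at most $C/\sqrt{g+1}$. Hence $\sum_R|\omega_R-\omega_{R-1}|\le C\sqrt G$. Since $s_R\le2\sqrt{p/n_*}$, summation by parts gives
$$\Big|\sum_R\omega_R(s_{R+1}-s_R)\Big|\le C/\sqrt{n_*}\le C\varepsilon/H^2.$$
Together with (7), this yields
$$\sum_R\omega_R\Gamma_R\le C\varepsilon/H^2. \tag{8}$$

*Step 3: no choice of batch sizes removes the gap.* Let $R$ be split, with $3\le R\le2G-2$, and let $m=\min(n(R),n(R+1))$. Because $q\ge2$, neither $R-1$ nor $R+1$ is split. One of $s_{R-1}^2$ and $s_{R+1}^2$ therefore equals $p(1+\beta)^2/m$. On the other hand,
$$s_R^2\le p(1+\beta^2)/m\le\tfrac59\,p(1+\beta)^2/m.$$
It follows that $\Gamma_{R-1}+\Gamma_R\ge c\sqrt{p/n(R)}$.

Next, $\omega_R\ge c$ for all $2\le R\le2G-2$. Indeed, $\gamma^{Rd}(1-p)^{2g}\ge c$, and $\sum_{g<G}2^{-g}\binom g{R-2g}$ is the probability that a walk with equally likely steps $2$ and $3$ visits $R$. This probability equals $1/2,1/2,1/4$ for $R=2,3,4$. Each later value is an average of two earlier ones, so it is at least $1/4$.

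The interval $[3,2G-2]$ contains at least $J$ split indices. Their pairs $\{R-1,R\}$ are disjoint and their batches $b(R)$ are distinct. By convexity, their values $n(R)^{-1/2}$ sum to at least $J^{3/2}/\sqrt N$. Hence (8) gives $\sqrt p\,J^{3/2}/\sqrt N\le C\varepsilon/H^2$, that is,
$$N\ge\frac{cH^4J^3}{G\varepsilon^2}\ge\frac{cH^6}{qB^2\varepsilon^2}.\qquad\square$$

## 4 Upper Bounds for Equal Batches

The construction above needs both $d\ge2$ and $q\ge2$. We now show that no MDP can replace it when $B$ is a fixed prime.

**Theorem 4** (Upper Bounds). *Assume (1), and let $\Lambda=\log(S/\varepsilon)$. The following bounds are attained with equal batch sizes.*

*(a) For every $B$, we have $N_B(\varepsilon)\le C\Lambda^2H^6/(B^2\varepsilon^2)$.*

*(b) If $B$ is $1$ or a prime, then $N_B(\varepsilon)\le C\Lambda^2B^5H^5/\varepsilon^2$.*

*Proof.* Use batches of size $n$, and put $L=\log(Sn)$. Our choices of $n$ will satisfy $n\ge C_0BH^2L$ for a large constant $C_0$. Let $K$ be the least multiple of $B$ that is at least $4H\log n$. Then $K\le5H\log n\le n$.

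**Total variance.** We first prove a form of the total variance bound of [5] that holds for every policy. Let $\sigma(z)^2=\gamma^2\operatorname{Var}_{x\sim P(\cdot|z)}V^*(x)$. For a starting pair $z_0$ and a possibly nonstationary policy, let $\mu_t(z)=\gamma^t\,\mathbb P(z_t=z)$.

Put $V=V^*+H\in[0,2H]$ and $\psi=4HV-V^2\in[0,4H^2]$. For $z=(x,a)$ we have $0\le\gamma PV(z)\le V(x)$, and hence
$$\sigma(z)^2\le\gamma P(V^2)(z)-(\gamma PV(z))^2\le\psi(x)-\gamma P\psi(z).$$
Telescoping and the Cauchy–Schwarz inequality give, for all numbers $\eta_t\ge0$,
$$\sum_t\langle\mu_t,\sigma^2\rangle\le4H^2,\qquad\sum_t\eta_t\langle\mu_t,\sigma\rangle\le2H\Big(\sum_t\gamma^t\eta_t^2\Big)^{1/2}. \tag{9}$$

**A Gaussian model.** Let $g_j(z)$, $j\in\mathbb Z$, be independent standard Gaussians. For $k\in\mathbb Z$ define
$$\xi_k(z)=\frac{\sigma(z)g_{\lfloor k/B\rfloor}(z)}{\sqrt n},\qquad W_k(z)=\sup_\pi\sum_{t\ge0}\langle\mu_t,r+\xi_{k-1-t}\rangle.$$
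The supremum is over nonstationary policies started at $z$, with the noise held fixed. Since $\mathbb E\|g_j\|^2\le CL$, the series converge almost surely, uniformly in $\pi$. Dynamic programming and (9) give
$$W_{k+1}=T^*W_k+\xi_k,\qquad\mathbb E\|W_k-Q^*\|\le CH^{3/2}\sqrt{L/n}. \tag{10}$$

Apply (F2) independently to each pair and batch. With probability at least $1-1/n$, for all $k<K$,
$$\|\gamma(\hat P_{\lfloor k/B\rfloor}-P)V^*-\xi_k\|\le CHL/n. \tag{11}$$

We also claim that, with probability at least $1-1/n$, for all $k<K$,
$$\|(\hat P_{\lfloor k/B\rfloor}-P)(V_k-V^*)\|\le\chi\|Q_k-Q^*\|+3/n,\qquad\chi:=C\sqrt{BL/n}. \tag{12}$$
The difficulty is that $V_k$ depends on the current batch. We adapt the leave-one-out idea of [6].

Fix $z$ and $k$. Rerun the current block of iterations up to $k$, overwriting each newly computed entry at $z$ by a prescribed number from a grid of mesh $1/n$ in $[-H,H]$. The resulting function $\tilde V_k$ is independent of the current batch's draws at $z$. There are at most $SK(2Hn+2)^B\le e^{CBL}$ choices of $z$, $k$ and the prescribed numbers. By Hoeffding's inequality, with probability at least $1-1/n$ all of them satisfy
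$$|(\hat P_{\lfloor k/B\rfloor}-P)(\tilde V_k-V^*)(z)|\le\chi\|\tilde V_k-V^*\|.$$
Now choose the grid points nearest to the true entries. Bellman updates are nonexpansive, so $\|\tilde V_k-V_k\|\le1/n$. This proves (12).

Let $\Omega$ be the event that (11) and (12) hold, and let $D_k=\|Q_k-W_k\|$. On $\Omega$,
$$D_{k+1}\le(\gamma+\chi)D_k+\chi\|W_k-Q^*\|+CHL/n.$$
For large $C_0$ we have $\gamma+\chi\le1-1/(2H)$, so $(\gamma+\chi)^K\le n^{-2}$. Using (10) and $\mathbb ED_0\le CH$, we obtain
$$\mathbb E[D_K\mathbf 1_\Omega]\le C\sqrt B\,H^{5/2}L/n. \tag{13}$$

**From increments to loss.** We use the standard Bellman residual argument (see [16, 17]). For $\pi$ greedy with respect to $Q$,
$$Q^*-Q\le(I-\gamma P^{\pi^*})^{-1}(T^*Q-Q),\qquad Q^\pi-Q=(I-\gamma P^\pi)^{-1}(T^*Q-Q).$$
Since $Q(x,\pi^*(x))\le Q(x,\pi(x))$, the loss is at most twice the supremum of $\sum_t\langle\mu_t,|T^*Q-Q|\rangle$ over starting pairs and policies.

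By (10), pointwise,
$$|T^*Q_K-Q_K|\le\|W_{K+1}-W_K\|+|\xi_K|+2D_K.$$
Apply (9) and (13), and bound the loss by $2H$ outside $\Omega$. This gives
$$\mathbb E\|V^*-V^{\pi_K}\|\le2H\,\mathbb E\|W_{K+1}-W_K\|+CH^{3/2}\sqrt{L/n}+C\sqrt B\,H^{7/2}L/n. \tag{14}$$

**Part (a).** The difference $\xi_{K-t}-\xi_{K-1-t}$ vanishes unless $B$ divides $t$. By (9) and $1-\gamma^B\ge B/(2H)$,
$$\mathbb E\|W_{K+1}-W_K\|\le CH\sqrt{\frac L{n(1-\gamma^B)}}\le CH^{3/2}\sqrt{\frac L{Bn}}.$$
Take $n=\lceil C_1\Lambda H^5/(B\varepsilon^2)\rceil$. Then $L\le C\Lambda+\log C_1$. For a large constant $C_1$, the requirement on $n$ holds and (14) is at most $\varepsilon$. The budget $nK/B$ is as claimed.

**Part (b).** We show that $W_k$ is close to its mean, and that the mean hardly depends on $k$.

*Step 1: concentration.* Each Gaussian $g_j(z)$ is used at $B$ times. Each affine function in the definition of $W_k(z)$ therefore has squared slope at most
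$$\frac Bn\sum_{t,z'}\mu_t(z')^2\sigma(z')^2\le\frac{4BH^2}n.$$
Group the times into runs of length $\lceil H\rceil$, apply (F3) to each run, and sum the resulting geometric series. For every $k$,
$$\mathbb E\sup_{t\ge0}\gamma^t\|W_{k-t}-\mathbb EW_{k-t}\|\le\delta:=CH\sqrt{BL/n}. \tag{15}$$

Call $v=(z,k)$ a *node*, and write $v+s=(z,k+s)$ and $W(v)=W_k(z)$. The function $f(v)=\mathbb EW(v)$ has period $B$ in $k$. Define the *profile* of $v$ by
$$p_v(s)=f(v)-f(v+s),\qquad s\in\mathbb Z/B\mathbb Z.$$
There are finitely many profiles. We will prove that
$$|p_v(s)|\le36B^{5/2}\delta\qquad\text{for all }v,s. \tag{16}$$

*Step 2: on a section, the noise has no phase.* A *section* is a set $A$ of nodes that contains, for each $z$, either no times or exactly one residue class of times modulo $B$. We claim that for every section $A$ and every $u\in A$ there is a vector $\bar p$ in the convex hull of $\{0\}\cup\{p_v:v\notin A\}$ such that
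$$p_u(s)\le\bar p(s)+2\delta\qquad\text{for all }s. \tag{17}$$

A trajectory from $u=(z_0,k)$ visits the nodes $u_t=(z_t,k-t)$. Let $\tau$ be the first time at which $u_t\notin A$. For a function $\phi$ on nodes, define
$$F_s(\phi)=\sup_\pi\mathbb E^\pi\Big[\sum_{t<\tau}\gamma^t\big(r(z_t)+\xi_{k+s-1-t}(z_t)\big)+\gamma^\tau\phi(u_\tau)\Big].$$
Here $\mathbb E^\pi$ averages over the trajectory only, and the last term is zero if $\tau=\infty$. Dynamic programming gives $W(u+s)=F_s(W(\cdot+s))$.

The noise entering $F_s(\phi)$ is the family $\{\xi_{j+s-1}(z):(z,j)\in A\}$. Two nodes of $A$ with the same $z$ differ in time by a multiple of $B$, so they use different Gaussians. For every $s$, this family thus consists of independent centered Gaussians with variances $\sigma(z)^2/n$.

Consequently, for deterministic $B$-periodic $\phi$, the number $M(\phi)=\mathbb EF_s(\phi)$ does not depend on $s$. Replacing the terminal values by their means and using (15), we get
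$$|f(u+s)-M(f(\cdot+s))|\le\delta\qquad\text{for all }s. \tag{18}$$

The function $M$ is defined on a finite-dimensional space. It is convex and nondecreasing, and it depends only on the values of $\phi$ outside $A$. It also satisfies $M(\phi+1)\le M(\phi)+1$. A subgradient $m$ of $M$ at $f$ is therefore nonnegative, vanishes on $A$, and has total mass at most one. Here nodes are taken modulo $B$. By (18),
$$f(u+s)\ge M(f)+\sum_vm_v\big(f(v+s)-f(v)\big)-\delta\ge f(u)-\sum_vm_vp_v(s)-2\delta.$$
This is (17), with $\bar p=\sum_vm_vp_v$.

*Step 3: for prime $B$, the nearly extreme nodes form a section.* Let $p_v^+$ be the coordinatewise positive part of $p_v$. Choose $u$ to maximize $\|p_u^+\|_2$, and put
$$\lambda=p_u^+,\qquad a=\max_s\lambda(s),\qquad\eta=\frac a{3\sqrt B}.$$
If $a=0$, which includes the case $B=1$, then all profiles vanish and (16) holds. Suppose that $a>0$. We claim that
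$$A=\{v:\|p_v^+-\lambda\|_2<\eta\}$$
is a section.

The set $A$ is $B$-periodic. If it is not a section, it contains $v$ and $v+s$ for some $s\not\equiv0\pmod B$. Let $w=p_v^+$ and $w'=p_{v+s}^+$, so that $\|w-w'\|_1<2\sqrt B\eta$. The differences
$$w(i+s)-w'(i)=\big(f(v)-f(v+s+i)\big)^+-\big(f(v+s)-f(v+s+i)\big)^+$$
are either all nonnegative or all nonpositive. Their absolute values thus sum to $|\sum_iw(i)-\sum_iw'(i)|<2\sqrt B\eta$. By the triangle inequality,
$$\sum_i|w(i+s)-w(i)|<4\sqrt B\eta.$$

Because $B$ is prime, the sequence $0,s,2s,\dots$ visits every residue before returning to $0$. Since $w(0)=0$, the last sum is at least $2\max_iw(i)$. Hence $a<(2\sqrt B+1)\eta\le a$, a contradiction.

*Step 4: conclusion.* Let $y$ be either $0$ or a profile $p_v$ with $v\notin A$. Then $\|y^+\|_2\le\|\lambda\|_2$ and $\|y^+-\lambda\|_2\ge\eta$. Therefore
$$\langle\lambda,p_u-y\rangle\ge\langle\lambda,\lambda-y^+\rangle=\tfrac12\big(\|\lambda\|_2^2-\|y^+\|_2^2+\|\lambda-y^+\|_2^2\big)\ge\tfrac12\eta^2.$$
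The same lower bound holds for convex combinations of such vectors $y$. Pairing (17) with $\lambda\ge0$ gives
$$\frac{a^2}{18B}=\frac{\eta^2}2\le2\delta\|\lambda\|_1\le2\delta Ba,$$
so $a\le36B^2\delta$. Every profile then satisfies
$$p_v(s)\le\|p_v^+\|_2\le\|\lambda\|_2\le\sqrt B\,a.$$
Since $-p_v(s)=p_{v+s}(-s)$, this proves (16).

By (15) and (16),
$$\mathbb E\|W_{K+1}-W_K\|\le(36B^{5/2}+2)\delta\le CB^3H\sqrt{L/n}.$$
Take $n=\lceil C_1\Lambda B^6H^4/\varepsilon^2\rceil$. For a large constant $C_1$, the requirement on $n$ holds and (14) is at most $\varepsilon$. The budget $nK/B$ is as claimed. $\square$

## 5 Discussion

### 5.1 Prime versus composite periods

Under (1), Theorems 3 and 4 give, for every fixed $B$,
$$N_B(\varepsilon)=\begin{cases}\tilde\Theta(H^5/\varepsilon^2)&\text{if }B\text{ is }1\text{ or a prime},\\ \tilde\Theta(H^6/\varepsilon^2)&\text{if }B\text{ is composite}.\end{cases}$$
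The notation hides constants depending on $B$ and a factor of at most $\Lambda^2$. In particular, more reuse of the data can do harm. For long horizons, using each batch four times is worse by a factor of about $H$ than using it one, two, three or five times.

### 5.2 What a sampling schedule can gain

The lower bounds allow any number of iterations and any batch sizes, while the upper bounds use equal batches. For fixed $B$, the best schedule therefore improves the worst-case budget by a factor of at most $O(\Lambda^2)$.

For even $B\ge4$, taking $q=2$ in Theorem 3 matches Theorem 4(a), so this conclusion holds uniformly in $B\le H$. This covers the period $20$ used in [1]. The loss in our examples occurs at a single state, so the lower bounds also apply to the $L_p(\rho)$ loss of [1] with $\rho$ a point mass.

### 5.3 Value error versus policy loss

By (10) and (13), the value error is at most of order $H^{3/2}\sqrt{L/n}$ for large $n$, whatever $B$ is. For fixed composite $B$, the worst-case policy loss is about $H$ times this bound. For fixed prime $B$, it is only about $\sqrt H$ times this bound. The difference lies in how much the overestimation bias can change in one iteration, which the sizes of the individual errors do not record.

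**Remark 1.** *The separation is a worst-case statement for large $H$. It does not predict that period $19$ beats period $20$ in the experiment of [1], which uses one small MDP and random-walk data.*

## 6 Conclusion

For lookup-table AVI with independent samples, a fixed refresh period and batch sizes chosen in advance, the horizon exponent of the optimal budget is $5$ or $6$. It is $6$ exactly when the period is composite, and no allocation of samples across iterations lowers it.

Two questions remain open. For prime $B$, our bounds on the coefficient of $H^5/\varepsilon^2$ range from $1/B$ to $B^5$, so we have not determined the rate for primes that grow with $H$. We have also not treated trajectory data or schedules that react to the observed samples.
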